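\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\Pb}{\ensuremath{\mathsf{P}}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Strong Manipulation by a Coalition is Hard\\ for Plurality and Veto with Runoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coalition that knows only a partial order for each of the other voters manipulates \emph{strongly} if its candidate wins in every extension of these partial votes. Dey, Misra, and Narahari introduced this problem and solved it in polynomial time for plurality and veto. Every rule for which they found it hard is already hard to manipulate with complete information, or has a hard necessary winner problem.

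We show that adding a top-two runoff to plurality or veto creates hardness that comes from neither source. With ties broken by a priority order, coalitional manipulation, weak manipulation, possible winner, and necessary winner are all in \Pb{} for both runoff rules. Yet strong manipulation, with the coalition size part of the input, is \NP-complete for both, even if each vote leaves at most one pair of candidates undetermined.

We also study the smallest size of a successful coalition, and give an $(m+1)$-approximation for both rules, where $m$ is the number of candidates. For veto with runoff, a ratio of $m^{1-\varepsilon}$ is \NP-hard to achieve, already with one undetermined pair per vote. For plurality with runoff, one undetermined pair per vote admits a polynomial time approximation scheme, whereas two exclude a ratio of $m^{1/(\log\log m)^{\gamma}}$, for some constant $\gamma$, under the Exponential Time Hypothesis.
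\end{abstract}

\section{Introduction}

Many elections have two rounds. The first round selects two finalists, and a majority vote decides between them. Such elections invite a familiar kind of strategic voting: supporters of a strong candidate can vote for a weak opponent in the first round, in order to keep a dangerous opponent out of the final. This is easy to plan when all other votes are known. We study how hard it is to plan when they are almost known.

\subsection{Background}

Every non-dictatorial voting rule that always elects one candidate, and can elect at least three, is manipulable~\cite{gibbard,satterthwaite}. Bartholdi et al.~\cite{btt} proposed computational hardness as a defense, and Conitzer et al.~\cite{csl} developed this idea for \textsc{Coalitional Manipulation} (CM), where the manipulators know all other votes.

Dey, Misra, and Narahari~\cite{dmn15,dmn18} give the manipulators only a partial order for each of the other voters. \textsc{Weak Manipulation} (WM) asks whether they can make their candidate win in some extension of the partial votes. \textsc{Strong Manipulation} (SM) asks for votes that make the candidate win in all extensions. Without manipulators, these become the \textsc{Possible Winner} (PW) and \textsc{Necessary Winner} (NW) problems of Konczak and Lang~\cite{kl}.

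\subsection{Motivation}

Dey et al.\ show that missing information often makes WM hard, but their results for SM are mostly algorithms. SM is in \Pb{} for plurality, veto, $k$-approval, $k$-veto, and Bucklin with any number of manipulators, and for maximin and all scoring rules with one manipulator. The hard cases in their tables are Borda and maximin with several manipulators, where CM is already \NP-hard~\cite{bnw,dknw,xzpcr}, and Copeland, where NW is already $\mathsf{coNP}$-hard~\cite{xc}.

Thus, in all these cases, SM is easy whenever CM and NW are. It is natural to ask whether the algorithms of Dey et al.\ are instances of a general theorem. If we can manipulate each extension, and can check a proposed manipulation against all extensions, can we also find one manipulation that works in all of them? We show that the answer is no unless $\Pb=\NP$, even if WM and PW are easy as well. The counterexamples are the two rules that Dey et al.\ found easy in every setting, plurality and veto, followed by a runoff.

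\subsection{Related Work and Contributions}

For plurality with runoff, Zuckerman et al.~\cite{zpr} solve unweighted CM in polynomial time. The weighted problem is \NP-complete, which leads to hardness under probabilistic uncertainty about weighted or correlated voters~\cite{csl}. Our voters are unweighted, and their votes are extended independently of each other. The closest earlier work is that of Xia and Conitzer~\cite{xc}, who study plurality with runoff when all ways of breaking ties are considered. They compute possible co-winners and necessary unique winners by network flows, and prove that possible unique winners and necessary co-winners are hard to compute. We use their flow technique in Lemma~\ref{lem:flow}.

Erd\'elyi et al.~\cite{erdelyi} study control for both runoff rules. Imber and Kimelfeld~\cite{ik} ask whether a candidate necessarily finishes among the top $k$, without manipulators. Conitzer et al.~\cite{cwx} study dominating manipulations by one partially informed voter. Dey and Misra~\cite{dm} determine how many undetermined pairs per vote make PW hard for several rules. To our knowledge, SM has not been classified for either runoff rule, and no standard rule was known to have SM hard while CM, WM, PW, and NW are all easy.

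Table~\ref{tab:summary} lists our results. SM is \NP-complete for plurality with runoff even if the only missing information is the order of the first two candidates in some votes. The same holds for veto with runoff and the last two candidates. One undetermined pair per vote is the least possible, since SM with complete votes is CM. It is also necessary that the coalition size be unbounded, since SM is in \Pb{} for every fixed size.

We then ask whether a larger coalition can get around the hardness. For veto with runoff, an efficient algorithm needs nearly $m$ times the optimal number of manipulators in the worst case, unless $\Pb=\NP$, and $m+1$ times that number suffice. For plurality with runoff, assuming the Exponential Time Hypothesis (ETH), the answer changes sharply between one and two undetermined pairs per vote.

\begin{table}[!htbp]
\centering\small
\renewcommand{\arraystretch}{1.5}
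\begin{tabular}{|l|l|l|}\hline
Problem & Plurality with runoff & Veto with runoff\\\hline\hline
CM, WM, PW, NW & \Pb{} (Thm.~\ref{thm:easy}) & \Pb{} (Thm.~\ref{thm:easy})\\\hline
SM, fixed coalition size & \Pb{} (Thm.~\ref{thm:easy}) & \Pb{} (Thm.~\ref{thm:easy})\\\hline
SM, $t\ge1$ & \NP-complete (Thm.~\ref{thm:plur}) & \NP-complete (Thm.~\ref{thm:veto})\\\hline
Smallest coalition, any $t$ & ratio $m+1$ (Thm.~\ref{thm:approx}) & ratio $m+1$ (Thm.~\ref{thm:approx})\\\hline
Smallest coalition, $t=1$ & ratio $1+\varepsilon$ (Thm.~\ref{thm:ptas}) & no ratio $m^{1-\varepsilon}$ (Thm.~\ref{thm:veto})\\\hline
Smallest coalition, $t\ge2$ & no ratio $m^{1/(\log\log m)^\gamma}$ (Thm.~\ref{thm:eth}) & no ratio $m^{1-\varepsilon}$ (Thm.~\ref{thm:veto})\\\hline
\end{tabular}
\caption{Results with ties broken by a priority order. Here $t$ bounds the number of undetermined pairs per vote, $\varepsilon>0$ is any constant, and $\gamma$ is an absolute constant. The lower bound on the ratio assumes ETH for plurality and $\Pb\ne\NP$ for veto. The first row is a routine adaptation of~\cite{xc}.}
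\label{tab:summary}
\end{table}

\textbf{Organization.} Section~\ref{sec:prelim} defines the two rules and Section~\ref{sec:prob} the problems. Section~\ref{sec:hard} contains the lower bounds and Section~\ref{sec:poly} the algorithms. Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Let $\CC$ be a set of $m\ge3$ candidates. A \emph{complete vote} is a linear order on $\CC$, and a \emph{partial vote} is a partial order on $\CC$. A pair of candidates is \emph{undetermined} in a partial vote if the two are incomparable in it. An \emph{extension} of a list $\PP$ of partial votes replaces each of them by a linear order that contains it. We write $n=|\PP|$. Given complete votes, the \emph{margin} $D(a,b)$ is the number of votes that prefer $a$ to $b$ minus the number that prefer $b$ to $a$.

Every election comes with a \emph{priority order} on $\CC$. Candidate $a$ \emph{beats} $b$ if $D(a,b)>0$, or if $D(a,b)=0$ and $a$ has the higher priority. Our two rules differ in their first-round scores.
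\begin{itemize}
\item \textbf{Plurality with runoff:} The score of $a$ is the number of votes that rank $a$ first. We say that a vote \emph{marks} its first candidate.
\item \textbf{Veto with runoff:} The score of $a$ is the number of votes that do not rank $a$ last. We say that a vote \emph{marks}, or \emph{vetoes}, its last candidate.
\end{itemize}
Candidate $a$ is \emph{ahead of} $b$ if it has a higher score, or the same score and a higher priority. The two candidates ahead of all others are the \emph{finalists}, and the finalist that beats the other one wins. In particular, the winner is always unique.

ETH states that 3-SAT on $N$ variables cannot be solved in time $2^{o(N)}$.

\section{Problem Formulation}\label{sec:prob}

Fix a voting rule, a list $\PP$ of partial votes, and a candidate $c$. A \emph{coalition} of size $\ell\ge1$ is a list of $\ell$ complete votes, cast by the \emph{manipulators}. It \emph{succeeds} if $c$ wins whenever these votes are added to an extension of $\PP$. The number $\ell$ is always given in unary.

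\begin{definition}[\textsc{Strong} and \textsc{Weak Manipulation}~\cite{dmn15}]
Given $\PP$, $c$, and $\ell$, SM asks whether some coalition of size $\ell$ succeeds. WM asks whether some coalition of size $\ell$ makes $c$ win together with some extension of $\PP$.
\end{definition}

CM is the special case of either problem in which all votes in $\PP$ are complete. PW and NW ask whether $c$ wins in some extension of $\PP$ and in every extension of $\PP$, respectively.

\begin{definition}[\textsc{Smallest Coalition}]
Given $\PP$ and $c$, find a successful coalition of minimum size. We denote this size by $\opt$.
\end{definition}

The \emph{challenger} in an election is the candidate of $\CC\setminus\{c\}$ that is ahead of all other candidates of $\CC\setminus\{c\}$. If $c$ is a finalist, then the other finalist is the challenger. This gives the following criterion, which we use throughout.

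\begin{proposition}\label{prop:win}
Candidate $c$ wins if and only if at most one candidate is ahead of $c$ and $c$ beats the challenger.
\end{proposition}

Given a coalition, we write $x_a$ for the number of its votes that mark $a$. The coalition is \emph{normal} if each of its votes ranks $c$ as high as its marked candidate allows. Under plurality with runoff, a coalition of size $\ell$ contributes at most $\ell-2x_a$ to $D(c,a)$, with equality if it is normal.

\begin{proposition}\label{prop:normal}
If a coalition succeeds, then so does every normal coalition with the same vector $x$. Moreover, $\opt\le n+1$ for plurality with runoff and $\opt\le m(n+1)$ for veto with runoff.
\end{proposition}

\begin{proof}
Passing to a normal coalition with the same vector changes no score and decreases no margin $D(c,a)$. For the bounds, let all manipulators rank $c$ first. Use $n+1$ of them for plurality, and let $n+1$ of them veto each other candidate for veto. Then $c$ is ahead of everybody and beats everybody.
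\end{proof}

\section{Hardness Results}\label{sec:hard}

Membership of SM in \NP{} is proved in Theorem~\ref{thm:easy}, so here we only prove hardness. We begin with plurality with runoff, for which we use two kinds of incomplete votes.
\begin{itemize}
\item In $\langle a,b\rangle$, the candidates $a$ and $b$ take the first two positions in an unknown order. This vote has one undetermined pair.
\item In $\langle b\succ a,\,c\rangle$, the first three positions read $c\succ b\succ a$, or $b\succ c\succ a$, or $b\succ a\succ c$. This vote has two undetermined pairs.
\end{itemize}
In both, the remaining candidates follow in an arbitrary fixed order. The next lemma secures a place in the final for $c$ and lets us choose its margins.

\begin{lemma}\label{lem:pad}
Let $\PP$ be a list of partial votes over $\CC$, let $L\ge1$, and let $\mu(a)$, for $a\in\CC\setminus\{c\}$, be integers of the same parity. In time polynomial in $n$, $m$, $L$, and $\max_a|\mu(a)|$, we can append dummy candidates to the bottom of these votes and add complete votes so that:
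\begin{enumerate}
\item every new vote ranks $c$ or a dummy first, and each dummy is first exactly once;
\item with at most $L$ manipulators, $c$ has the strictly highest plurality score in every extension;
\item without manipulators, the minimum of $D(c,a)$ over all extensions is $\mu(a)$, for each $a\in\CC\setminus\{c\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add $n+L+2$ votes with $c$ first, and let $\nu(a)$ be the resulting minimum of $D(c,a)$. All $\nu(a)$ have the parity of the number of votes. Hence $N=\max_a|\mu(a)-\nu(a)|$ has the parity of every $\mu(a)-\nu(a)$. Add $N$ votes, each with its own new dummy first, and rank $a$ below $c$ in exactly $(N+\mu(a)-\nu(a))/2$ of them. These choices are independent for different $a$, because any subset of $\CC\setminus\{c\}$ can be placed between the dummy and $c$. All three properties follow.
\end{proof}

We call this \emph{padding with $L$ and $\mu$}. The minimum $\mu(a)$ is attained by ranking $a$ above $c$ in every vote where the pair is undetermined. Each such vote that ranks $c$ above $a$ instead adds $2$ to the margin.

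Our first two reductions share a construction. In it, a candidate $w$ beats $c$, and the manipulators must make sure that somebody else overtakes $w$. They can do so by giving a set of candidates so many votes in total that one of them is always ahead of $w$, although they do not know which one. The counting resembles the known reduction from \textsc{Clique} to finding a small set that violates Hall's condition; see~\cite{cygan}.

Let $G=(V,E)$ be a graph and let $1\le p\le|E|$. The candidates are $c$, $w$, and the members of $X=V\cup E\cup\{r\}$, where $r$ is new. Put
\[
g=2|X|+1,\qquad h=g|E|,\qquad K=(|V|+1)h,\qquad L=K|V|,\qquad T=2L.
\]
Let $\cp(v)=K$ for $v\in V$, and let $\cp(a)=0$ for $a\in E\cup\{r\}$. There are three groups of votes.
\begin{itemize}
\item[$\PP_1$:] For each edge $e=\{u,v\}$ and each $y\in\{u,v,r\}$, a \emph{bundle} of $g$ votes $\langle e,y\rangle$.
\item[$\PP_2$:] Complete votes, of which $T-2g$ rank $e$ first for each $e\in E$, $T-K$ rank $v$ first for each $v\in V$, $T-g(p-1)$ rank $r$ first, and $T+2$ rank $w$ first.
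\item[$\PP_3$:] For each $a\in X$, exactly $2T-q(a)$ votes $\langle a,c\rangle$, where $q(a)$ is the number of votes of $\PP_1\cup\PP_2$ in which $a$ can be first.
\end{itemize}
We have $q(a)\le T+h<2T$, and each $a\in X$ can be first in exactly $2T$ of these votes. Given a coalition, call a vertex $v$ \emph{heavy} if $x_v>K-h$.

\begin{lemma}\label{lem:core}
Consider $\PP_1\cup\PP_2\cup\PP_3$ together with a coalition of size at most $L$.
\begin{enumerate}
\item[(a)] Suppose $U\subseteq V$ spans at least $p$ edges and $x_v=K$ for all $v\in U$. Then in every extension some member of $X$ has score greater than $T+2$.
\item[(b)] Suppose $x_a\le\cp(a)+1$ for all $a\in X$ and the heavy vertices span fewer than $p$ edges. Then in some extension every member of $X$ has score at most $T+1$.
\item[(c)] For each $a\in X$ there is an extension in which $a$ is first in all votes $\langle a,c\rangle$ and has score $2T+x_a$, while all other members of $X\cup\{w\}$ have score less than $2T$.
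\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $F$ be a set of exactly $p$ edges spanned by $U$, and let $S=U\cup F\cup\{r\}$. Every vote in the $3p$ bundles of the edges in $F$ ranks a member of $S$ first. So the total score of $S$ is at least
\[
|U|\,T+p(T-2g)+T-g(p-1)+3pg=|S|\,T+g>|S|\,(T+2).
\]

(b) Rank $c$ first throughout $\PP_3$. For each edge $e$, let $y(e)$ be an endpoint that is not heavy if there is one, and let $y(e)=r$ otherwise. Rank $y(e)$ first in the bundle $\langle e,y(e)\rangle$, and rank $e$ first in its other two bundles. Then every edge and every heavy vertex has score at most $T+1$. Any other vertex has score at most $(T-K)+(K-h)+g|E|=T$. Finally, $r$ receives at most $p-1$ bundles, so its score is at most $T+1$.

(c) Rank $a$ first wherever possible, and rank $c$ first in the other votes of $\PP_3$. Every other member of $X\cup\{w\}$ has score at most $T+h+L<2T$.
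\end{proof}

\begin{theorem}\label{thm:plur}
SM is \NP-complete for plurality with runoff, even if every vote is complete or leaves only the order of its first two candidates undetermined.
\end{theorem}

\begin{proof}
We reduce from \textsc{Clique}~\cite{gj}. Let $(G,k)$ be an instance and let $p=\binom k2$. We may assume that $2\le k\le|V|$ and $p\le|E|$. Take the votes $\PP_1\cup\PP_2\cup\PP_3$, set $\ell=kK\le L$, and pad with $L$ and
\[
\mu(a)=2\cp(a)+2-\ell\quad(a\in X),\qquad\mu(w)=-\ell-2.
\]
Then $c$ is always a finalist, $w$ always beats $c$, and every dummy has score at most $L+1<T$.

Suppose that $U$ is a clique of size $k$. For each $v\in U$, let $K$ manipulators vote $v\succ c\succ\cdots$. Then $w$ has score $T+2$, so by Lemma~\ref{lem:core}(a) the challenger is always some $a\in X$. Since $x_a\le\cp(a)$, we have $D(c,a)\ge\mu(a)+\ell-2x_a\ge2$. Hence the coalition succeeds.

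Conversely, consider a successful coalition of size $\ell$. Suppose $x_a\ge\cp(a)+2$ for some $a\in X$. In the extension of Lemma~\ref{lem:core}(c), the challenger is $a$, and $a$ is above $c$ wherever the pair is undetermined. So $D(c,a)\le\mu(a)+\ell-2x_a\le-2$, a contradiction. Thus $x_a\le\cp(a)+1$ for all $a\in X$.

The heavy vertices must now span at least $p$ edges, for otherwise $w$ is the challenger in the extension of Lemma~\ref{lem:core}(b). Having $k+1$ heavy vertices would take more than
\[
(k+1)(K-h)=(k+1)|V|h\ge k(|V|+1)h=\ell
\]
manipulators. So at most $k$ vertices span at least $\binom k2$ edges, and they form a clique of size $k$.
\end{proof}

In this proof the bounds $x_a\le\cp(a)+1$ are enforced by narrow margins, which additional manipulators can overturn. A second undetermined pair lets us enforce the bounds against much larger coalitions. We will combine this with the following result.

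\begin{lemma}[Manurangsi~\cite{manurangsi}]\label{lem:dks}
There is a constant $\gamma_0>0$ such that, assuming ETH, no polynomial time algorithm, given a graph on $N$ vertices and an integer $k\le N$, distinguishes between the following cases: the graph has a clique of size $k$; or every $k$ vertices span at most $\delta\binom k2$ edges, where $\delta=N^{-1/(\log\log N)^{\gamma_0}}$.
\end{lemma}

\begin{theorem}\label{thm:eth}
There is a constant $\gamma>0$ such that, assuming ETH, $\opt$ cannot be approximated within $m^{1/(\log\log m)^\gamma}$ in polynomial time for plurality with runoff, even if every vote has at most two undetermined pairs.
\end{theorem}

\begin{proof}
Given $G$ and $1\le p\le|E|$, let $\tau$ be the least number of vertices that span at least $p$ edges. Note that $2\le\tau\le|V|$. We extend the common construction by a set $B$ of $2L+1$ candidates, called \emph{guards}, and by a fourth group of votes.
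\begin{itemize}
\item[$\PP_4$:] For each $b\in B$ and $a\in X$, exactly $2T+\cp(a)+1$ votes $\langle b\succ a,\,c\rangle$.
\end{itemize}
No member of $X\cup\{w\}$ can be first in these votes, so Lemma~\ref{lem:core} still applies. We pad with $L$ and
\[
\mu(a)=-4L\quad(a\in X\cup\{w\}),\qquad\mu(b)=2\quad(b\in B).
\]
We claim that
\begin{equation}\label{eq:sandwich}
\tau K/2<\opt\le\tau K.
\end{equation}

For the upper bound, let $U$ be a set of $\tau$ vertices spanning at least $p$ edges. For each $v\in U$, let $K$ manipulators vote $v\succ c\succ\cdots$. There are at most $L$ of them, so $c$ is a finalist. As $\tau\ge2$, their contribution to each margin of $c$ is nonnegative. In particular, $c$ beats every guard.

Fix an extension. By Lemma~\ref{lem:core}(a), the challenger is a guard or some $a\in X$. In the second case, no guard has a higher score than $a$, whose score is at most $2T+\cp(a)$. So for every guard $b$, at least one vote $\langle b\succ a,\,c\rangle$ ranks $c$ first. It follows that $D(c,a)\ge\mu(a)+2|B|=2$. Hence $c$ wins in both cases.

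For the lower bound, take a successful coalition of size $\ell=\opt\le L$. Suppose $x_a\ge\cp(a)+2$ for some $a\in X$. Extend $\PP_1\cup\PP_2\cup\PP_3$ as in Lemma~\ref{lem:core}(c). For each guard $b$, rank $c$ first in exactly $x_b$ of the votes $\langle b\succ a,\,c\rangle$, and use $b\succ a\succ c$ in the others. Rank $c$ first in the rest of $\PP_4$. Every guard now has score $2T+\cp(a)+1<2T+x_a$, so $a$ is the challenger. But
\[
D(c,a)\le\mu(a)+2\sum_{b\in B}x_b+\ell\le-4L+3L<0,
\]
a contradiction. Thus $x_a\le\cp(a)+1$ for all $a\in X$.

If the heavy vertices span fewer than $p$ edges, take the extension of Lemma~\ref{lem:core}(b) and rank $c$ first throughout $\PP_4$. Guards and dummies then have score at most $L+1$, so $w$ is the challenger, and $D(c,w)\le-4L+\ell<0$. This is again a contradiction. Hence there are at least $\tau$ heavy vertices, and $\ell>\tau(K-h)\ge\tau K/2$. This proves~\eqref{eq:sandwich}.

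Now let $(G,k)$ be an instance from Lemma~\ref{lem:dks} and let $p=\binom k2$. We may assume that $k\ge2$ and $p\le|E|$. In the first case of that lemma, $\tau=k$ and $\opt\le kK$. In the second case, consider $\tau\ge k$ vertices that span at least $p$ edges. Averaging over their subsets of size $k$ gives $p\le\delta\binom\tau2$. Hence $\tau\ge k/\sqrt{2\delta}$ and $\opt>kK/\sqrt{8\delta}$. The election has polynomial size, and $N\le m\le N^{O(1)}$. So for $\gamma=\gamma_0+1$ and large $N$, we have $m^{1/(\log\log m)^\gamma}<1/\sqrt{8\delta}$. An approximation with this ratio would therefore distinguish the two cases.
\end{proof}

Theorem~\ref{thm:easy} will solve SM in time $m^\ell$ times a polynomial. The next result shows that, for plurality with runoff, $\ell$ cannot be removed from the exponent unless $\mathsf{FPT}=\mathsf{W[2]}$.

\begin{theorem}\label{thm:w2}
SM for plurality with runoff is $\mathsf{W[2]}$-hard when parameterized by $\ell$, even if every vote has at most two undetermined pairs.
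\end{theorem}

\begin{proof}
\textsc{Hitting Set} asks, for a nonempty family $\mathcal F$ of subsets of a set $U$ and an integer $k\ge1$, whether some set of at most $k$ elements meets every member of $\mathcal F$. It is $\mathsf{W[2]}$-hard with parameter $k$~\cite{cygan}.

Take the candidates $\{c\}\cup U\cup\mathcal F$ and set $\ell=k$. For each $F\in\mathcal F$, create $k+3$ votes $\langle F,c\rangle$ and, for each $a\in F$, $k+2$ votes $\langle a\succ F,\,c\rangle$. Pad with $L=k$, $\mu(F)=-k-1$ for $F\in\mathcal F$, and $\mu(a)=k+1$ for $a\in U$. Give the members of $U$ the highest priorities. Then $c$ is always a finalist and always beats every member of $U$.

Given a hitting set $H$ of size at most $k$, let one manipulator vote $a\succ c\succ\cdots$ for each $a\in H$, and let the others rank $c$ first. The members of $H$ are ahead of all dummies, so we need only consider a challenger $F\in\mathcal F$. Pick $a\in H\cap F$. Since $F$ has score at most $k+3$ and is ahead of $a$, the score of $a$ is at most $k+2$. One of these points comes from a manipulator, so some vote $\langle a\succ F,\,c\rangle$ ranks $c$ first. Hence $D(c,F)\ge\mu(F)+2+k=1$, and $c$ wins.

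Conversely, suppose there is no such hitting set. For any coalition of size $k$, the set $\{a\in U:x_a>0\}$ misses some $F\in\mathcal F$. Rank $F$ above $c$ wherever this pair is undetermined, and rank $c$ first in all other incomplete votes. Then $F$ has score at least $k+3$, and every candidate other than $F$ and $c$ has score at most $k+2$. Also, $D(c,F)\le\mu(F)+k<0$. So the coalition fails.
\end{proof}

We now turn to veto with runoff. Here the manipulators face two conflicting demands. They must veto enough weak candidates to secure a place in the final for $c$. If they veto too many, one of many dangerous candidates can take the other place.

\begin{theorem}\label{thm:veto}
SM is \NP-complete for veto with runoff, and for every constant $0<\varepsilon<1$ it is \NP-hard to approximate $\opt$ within $m^{1-\varepsilon}$. Both statements hold even if every vote is complete or leaves only the order of its last two candidates undetermined.
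\end{theorem}

\begin{proof}
We reduce from \textsc{Vertex Cover} in cubic graphs, which is \NP-complete~\cite{gj}. Let $G=(V,E)$ be a cubic graph on $N\ge8$ vertices, and let $1\le k<N$ be the size of the cover sought. The complement of $G$ is regular of degree $N-4\ge N/2$, and so it is connected. Put
\[
R=k+2N,\quad b=(k+1)R,\quad j=\Bigl\lfloor\frac{k(R+1)}N\Bigr\rfloor+1,\quad T=(N-4)b+j,\quad M=N^{\lceil3/\varepsilon\rceil}.
\]
These numbers satisfy $R<b<T$ and
\begin{equation}\label{eq:veto}
k(R+1)<Nj,\qquad N(j+1)\le k(R+1)+2N=b.
\end{equation}
The candidates are $c$, the vertices, $M$ \emph{rivals} $w_1,\dots,w_M$, and a dummy $z$. We create the following votes.
\begin{itemize}
\item For each pair $\{u,v\}$ of distinct nonadjacent vertices, $2b$ votes with $u$ and $v$ in the last two positions, in an unknown order. The rest of each vote is fixed.
\item $R$ complete votes that veto $c$ and, for each rival, $T$ complete votes that veto it.
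\item $n_0+M$ complete votes $w_1\succ\dots\succ w_M\succ c\succ V\succ z$, where $n_0$ is the number of votes in the first two groups and $V$ is listed in any order.
\end{itemize}
The dummy has more than $T$ vetoes. With fewer than $M$ manipulators, the last group ensures that every rival beats $c$ and that $c$ beats every vertex, all by positive margins.

Suppose $W$ is a vertex cover of size $k$. For each $v\in W$, let $R+1$ manipulators rank $c$ first and veto $v$. This takes $k(R+1)\le3N^2<M$ manipulators. Fix an extension. Candidate $c$ has $R$ vetoes, and any other candidate with at most $R$ vetoes is a vertex outside $W$. Two vertices outside $W$ are nonadjacent, so together they receive at least $2b>2R$ vetoes. Hence at most one candidate is ahead of $c$. By~\eqref{eq:veto}, the vertices receive $N(N-4)b+k(R+1)<NT$ vetoes in total. Some vertex therefore has fewer than $T$ vetoes, so the challenger is a vertex and $c$ wins.

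Conversely, suppose $G$ has no vertex cover of size $k$, and consider any coalition of size less than $M$. Let $W=\{v\in V:x_v\ge R\}$. Suppose first that $W$ misses an edge $\{u,v\}$. No incomplete vote has both $u$ and $v$ in its last two positions, so in some extension neither is vetoed by a non-manipulator. Both then have fewer vetoes than $c$, and $c$ is not a finalist.

Otherwise $W$ is a vertex cover, so $|W|\ge k+1$ and the manipulators cast at least $b$ vetoes on vertices. Think of these vetoes as tokens lying on the vertices. By~\eqref{eq:veto}, we can choose $N(j+1)$ tokens and give them destinations so that each vertex is the destination of $j+1$ tokens. Start from the extension in which the $2b$ votes of each nonadjacent pair veto each of its two members $b$ times. Move each chosen token to its destination along a simple path in the complement of $G$. Whenever a token moves from $u$ to $v$, change one vote of the pair $\{u,v\}$ from vetoing $u$ to vetoing $v$. Such a vote is always available, because each pair is crossed at most $b$ times.

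In the resulting extension, every vertex has at least $(N-4)b+j+1=T+1$ vetoes. Some rival is not vetoed by any manipulator and has exactly $T$ vetoes. So the challenger is a rival, and $c$ loses.

Thus $G$ has a vertex cover of size $k$ if and only if a coalition of size $k(R+1)$ succeeds. Moreover, $\opt\le3N^2$ if it has one, and $\opt\ge M$ if it does not. Since $m=M+N+2\le2M$ and $M^\varepsilon\ge N^3>6N^2$, we have $3N^2m^{1-\varepsilon}<M$. This proves both statements.
\end{proof}

\textbf{Note:} The proofs of Theorems~\ref{thm:plur}, \ref{thm:eth}, and~\ref{thm:veto} never use the priority order. Whenever they assert that $c$ wins or loses, it does so however ties are resolved. These lower bounds therefore also hold in the unique winner and co-winner models in which all ways of breaking ties are considered.

\section{Polynomial Time Algorithms for the Runoff Rules}\label{sec:poly}

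The following lemma adapts the flow technique of Xia and Conitzer~\cite{xc}.

\begin{lemma}\label{lem:flow}
For either rule, suppose we are given partial votes, two candidates $a$ and $b$, and an integer interval for the score of each candidate. In polynomial time we can decide whether some extension has all scores in their intervals and, if so, find the maximum of $D(a,b)$ over such extensions.
\end{lemma}

\begin{proof}
The intervals translate into lower and upper bounds on the number of votes that mark each candidate. A partial vote can mark $d$ exactly if $d$ is maximal in it (for plurality) or minimal in it (for veto). Fixing $d$ in the marked position gives a partial order again. Give this choice weight $-1$ if that order contains $b\succ a$. Otherwise the order has an extension with $a\succ b$, and we give the choice weight $+1$. We need a maximum weight assignment of votes to candidates that respects the bounds. This is a minimum cost flow problem.
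\end{proof}

\begin{theorem}\label{thm:easy}
For both runoff rules, CM, WM, PW, and NW are in \Pb. SM is in \NP{} and can be solved in time $m^\ell\cdot\mathrm{poly}(n,m,\ell)$.
\end{theorem}

\begin{proof}
For PW, try every opponent $w$ and every pair of scores for $c$ and $w$. The condition that both are ahead of a third candidate is an upper bound on that candidate's score. Lemma~\ref{lem:flow} then tells us whether $c$ can beat $w$ subject to these conditions.

Since the winner is unique, $c$ is a necessary winner exactly if no other candidate is a possible winner. WM is PW with $\ell$ additional empty votes~\cite{dmn15}, and CM is a special case of WM. Testing whether a coalition succeeds is an instance of NW, so SM is in \NP. By Proposition~\ref{prop:normal}, it suffices to test one normal coalition for each of the at most $m^\ell$ vectors $x$.
\end{proof}

Next we show that the exponent in Theorem~\ref{thm:veto} is optimal.

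\begin{theorem}\label{thm:approx}
For both runoff rules and arbitrary partial votes, a successful coalition of size at most $(m+1)\opt$ can be found in polynomial time.
\end{theorem}

\begin{proof}
We run the procedure below for each $\ell\le m(n+1)$, test its output by Theorem~\ref{thm:easy}, and return the smallest successful coalition found. By Proposition~\ref{prop:normal}, it suffices to analyze the run with $\ell=\opt$.

Let $y$ be an integer vector indexed by $\CC\setminus\{c\}$. Call $y$ \emph{unsafe at $w$} if, in some extension of $\PP$, candidate $w$ is the challenger once $y$ is added to the scores, and beats $c$ once $\ell$ is added to $D(c,w)$. We can test this by trying every score for $w$ and applying Lemma~\ref{lem:flow}. Start with $y_a=\ell$ for all $a$. While $y$ is unsafe at some $w$, decrease $y_w$ by one, and give up if it becomes negative. This takes at most $m\ell$ steps.

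Let $y^*_a\in\{0,\dots,\ell\}$ be the score that a fixed optimal coalition gives to $a$. That coalition adds at most $\ell$ to each margin, so $y^*$ is unsafe nowhere. We claim that $y\ge y^*$ throughout. Indeed, suppose $y\ge y^*$ is unsafe at $w$. If $y_w=y^*_w$, then the same extension shows that $y^*$ is unsafe at $w$. So $y_w>y^*_w$, and the decrease preserves the inequality. The procedure therefore ends with a vector $y\ge y^*$ that is unsafe nowhere. We output the following coalition.
\begin{itemize}
\item For plurality, $y_a$ manipulators vote $a\succ c\succ\cdots$ for each $a\ne c$, and $2\ell$ more rank $c$ first. The size is at most $(m+1)\ell$.
\item For veto, $2\ell-y_a$ manipulators rank $c$ first and veto $a$, for each $a\ne c$. The optimal coalition vetoes $a$ exactly $\ell-y^*_a$ times, so the size is at most $(m-1)\ell+\sum_{a\ne c}(\ell-y^*_a)\le m\ell$.
\end{itemize}
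In both cases, the new coalition gives $c$ exactly $2\ell-y_a\ge\ell$ more points than it gives $a$. For the optimal coalition this difference is at most $\ell$. So in no extension does an additional candidate get ahead of $c$, and $c$ is always a finalist. The new coalition adds at least $\ell$ to each $D(c,a)$, and the scores it gives to $\CC\setminus\{c\}$ equal $y$ up to a common additive constant. As $y$ is unsafe nowhere, $c$ always beats the challenger.
\end{proof}

Finally, we show that Theorem~\ref{thm:eth} needs its second undetermined pair.

\begin{theorem}\label{thm:ptas}
Consider plurality with runoff with at most one undetermined pair per vote. For every constant $\varepsilon>0$, a successful coalition of size at most $(1+\varepsilon)\opt$ can be found in polynomial time.
\end{theorem}

\begin{proof}
Let $k=\lceil4/\varepsilon\rceil$. We show that some successful normal coalition of size at most $(1+4/k)\opt$ marks at most $k$ candidates other than $c$. Since $\opt\le n+1$, there are only polynomially many vectors to try, and we can test each of them by Theorem~\ref{thm:easy}.

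Fix an optimal normal coalition, with size $\ell$ and vector $x$. If $\ell\le k$ we are done, so assume $\ell>k$. Call a candidate \emph{dangerous} if, with this coalition, it beats $c$ in some extension. If no candidate is dangerous, then $\ell$ manipulators who all rank $c$ first succeed, and we are done again.

Encode the priority order by distinct numbers $\pi_a\in[0,1)$, with larger numbers for higher priority. The \emph{adjusted score} of $a$ is its score plus $\pi_a$, so being ahead means having a larger adjusted score. Let $t_a$ be the number of votes of $\PP$ in which $a$ can be first. Let $\lambda$ be the maximum of $t_a+x_a+\pi_a$ over all dangerous $a$, and let $w$ be a dangerous candidate that attains it.

We claim that in every extension some candidate other than $c$ has adjusted score greater than $\lambda$. Suppose this fails in some extension. A vote with one undetermined pair has two extensions, which differ by a swap of two adjacent candidates. In every vote whose undetermined pair contains $w$, resolve the pair in favor of $w$. Now $w$ has adjusted score $\lambda$, and no other candidate has gained a first place, so $w$ is the challenger. Also, $D(c,w)$ is as small as it can be, so $w$ beats $c$. This contradicts the success of the coalition and proves the claim.

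For $S\subseteq\CC\setminus\{c\}$, let $f(S)$ be the number of votes of $\PP$ whose possible first candidates all lie in $S$. By the claim, we cannot choose a possible first candidate for every vote of $\PP$ so that each $a\ne c$ is chosen at most $\lfloor\lambda-\pi_a\rfloor-x_a$ times. Hall's theorem therefore gives a set $S\subseteq\CC\setminus\{c\}$ with
\begin{equation}\label{eq:hall}
f(S)+\sum_{a\in S}x_a>\sum_{a\in S}\lfloor\lambda-\pi_a\rfloor.
\end{equation}
(If one of the bounds is negative, a singleton will do.) Choose $S$ minimal. It contains no dangerous candidate $a$. Indeed, removing such a candidate decreases the left side by at most $t_a+x_a\le\lfloor\lambda-\pi_a\rfloor$, and so preserves~\eqref{eq:hall}.

Let $d=\lceil\ell/k\rceil$, and choose $S'\subseteq S$ of size $\min(k,|S|)$. Build a new normal coalition as follows. Manipulators who marked a member of $S'$ keep their mark. Those who marked a member of $S\setminus S'$ now mark members of $S'$, with each member receiving at most $d$ of them. All the others mark $c$, and so do $2d$ new manipulators. The size is $\ell+2d\le(1+4/k)\ell$. The new vector $y$ satisfies $y_c\ge x_c+2d$ and $y_a\le x_a+d$ for all $a\ne c$. Hence, for all $a\ne c$,
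\[
y_c-y_a\ge x_c-x_a\qquad\text{and}\qquad(\ell+2d)-2y_a\ge\ell-2x_a.
\]
So in every extension $c$ is still a finalist and still beats every candidate that is not dangerous. The total on $S$ is unchanged, so~\eqref{eq:hall} holds with $y$ in place of $x$. In every extension, some member of $S$ therefore has adjusted score greater than $\lambda$. A dangerous candidate $a$ has $y_a=0$ and adjusted score at most $\lambda$. Thus the challenger is never dangerous, and the new coalition succeeds.
\end{proof}

\section{Conclusion}\label{sec:con}

Unless $\Pb=\NP$, the algorithms of Dey, Misra, and Narahari for strong manipulation of plurality and veto by arbitrary coalitions do not extend to a top-two runoff, even with a single missing comparison per vote. For these rules it is easy to manipulate any one extension and easy to verify a strong manipulation. The difficulty lies in finding votes that serve all extensions at once.

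The approximability of the smallest coalition is settled up to a factor $m^\varepsilon$ for veto with runoff. For plurality with runoff with two or more undetermined pairs per vote, a gap remains between Theorems~\ref{thm:eth} and~\ref{thm:approx}, and we do not know whether $\Pb\ne\NP$ alone excludes a constant ratio. We also leave open whether some standard rule separates SM from CM, WM, PW, and NW with a single manipulator. Finally, our lower bounds concern the worst case with many candidates, and the complexity on random partial profiles remains to be studied.

\end{document}
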